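# Parrots That Subtract: Efficient Next-Token Prediction of Aligned Template-Content Hierarchies from Raw Text

Claude

*Autonomous unpublished manuscript*

## Abstract

The template-content (T-C) hypothesis holds that reasoning text is learnable because it consists of nested templates whose blanks are filled by pointing. Whether an efficient learner can exploit this structure from raw text has been unclear. We prove that one can, when each slot holds a single token. The learner is one layer of **signed attention over earlier positions**, trained online on next-token cross-entropy by multiplicative updates. It receives no labels, boundaries or parse trees. Consider any $n$-bit corpus of $M$ excerpts from a library of pointing templates with $s$ calls, at most $k$ slots per template and $b$ bits per token. The total loss is at most $(bkM+b^2k^2s)\,\mathrm{polylog}\,n$, for arbitrary contents and nesting depth. This follows from a bound for all binary texts in terms of a new complexity measure, for which the learner is minimax optimal up to logarithmic factors. The bound recovers the Lempel–Ziv guarantee up to such factors and can be exponentially smaller. Finally, assuming local pseudorandom generators, no efficient learner has a comparable guarantee once templates can chain computations to logarithmic depth, even with every gate value written out.

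## 1 Introduction

Large language models are trained to predict the next token, yet they produce long and structured solutions. Critics describe them as parrots (Bender et al., 2021). Yang, Meng, Lin and Zhang (2023) answer that parroting may suffice because of how reasoning text is organized. A solution follows a fixed **template**, its **content** is copied from the question, and templates nest inside one another. They argue that the learning burden should therefore scale with the library of templates, even though the library generates exponentially many tasks.

Their formal results show that a Transformer can have this structure, and that a model which already has it generalizes from remembered examples. The training question remains: **can an efficient next-token learner benefit from T-C structure that nobody points out to it?**

There are real obstacles. Template and content share a vocabulary. Nothing marks where a sub-template begins. A template may never appear twice with the same content, so there may be no long passage to repeat.

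We show that a very simple parrot overcomes these obstacles if it is allowed to **subtract**. Code tokens as vectors, and let $A(x,y)$ be a pointing template with two slots. Then, position by position,

$$A(x',y')=A(x',y)+A(x,y')-A(x,y).$$

A new instance is a signed combination of old ones. The same coefficients work along the entire template, however long it is. The learner can find them without deciding which tokens are content.

Our contributions are as follows.

1. We introduce a complexity measure based on covering the windows of a text by low-dimensional subspaces. Signed attention predicts **every** binary text at the minimax rate for this measure, up to logarithmic factors (Section 3).
2. We deduce that token-aligned T-C hierarchies with pointing are efficiently predictable from raw text. Up to logarithmic factors, the learner pays for the content of each excerpt, plus a one-time library cost. That cost is linear in the number of calls and quadratic in the content size of a template (Section 4).
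3. We locate a computational boundary. Lookups of bounded arity and depth keep the loss polynomial in the library size. Logarithmic depth does not, under a standard cryptographic assumption (Section 5).

## 2 Background and related work

**Learning to reason.** Malach (2024) and Joshi et al. (2025) show that chains of thought make learning tractable. Their efficient learners fit a predictor for each position, or one simple predictor shared by all positions. Boix-Adserà et al. (2024) prove generalization to unseen symbols on labelled template tasks. Abedsoltan et al. (2025) obtain exponential task generalization from demonstrations grouped by task. Our learner sees one unsegmented string, which can be exponentially longer than its library.

**Parrots and compression.** The Lempel–Ziv parse (Ziv and Lempel, 1977) competes with hierarchies that have no slots (Rytter, 2003; Charikar et al., 2005). Kosoy (2026) and Avnery (2026) give efficient predictors with mistake bounds in terms of this parse, and are the closest work to ours. Jeż and Lohrey (2016) allow parameters in tree grammars but forbid copying them. Baker (1996) matches strings up to one-to-one renaming. Our libraries are macro grammars (Fischer, 1968) whose token arguments may be copied and may coincide.

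**Intrinsic dimension and online learning.** Our measure generalizes the substring complexity of Raskhodnikova et al. (2013) and Kociumaka et al. (2023), and Lemma A.2 adapts their counting argument. Lemma A.1 is an integer version of the determinant argument used in online row sampling (Cohen et al., 2016). Balcan et al. (2015) express new tasks through the span of earlier ones. The update rule is exponentiated gradient (Kivinen and Warmuth, 1997) with the tracking step of Herbster and Warmuth (1998, 2001). What is new is the measure, and the proof that this classical update exploits a hidden hierarchy with copying.

## 3 A parrot that subtracts

A *text* is a word $w\in\{-1,1\}^n$ with $n\ge3$. We set $w_t=0$ for $t\le0$. A predictor knows $n$ and outputs a distribution $P_t$ after reading $w_1,\dots,w_{t-1}$. Its loss is

$$L(w)=\sum_{t=1}^n-\ln P_t(w_t).$$

Greedy prediction from the true prefix errs at most $L(w)/\ln2$ times. The notation $\tilde O$ hides a fixed power of $\log n$.

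### 3.1 Is copying enough?

Consider the text that counts through all $k$-bit strings, so that $n=k2^k$. It has a tiny hierarchical description:

$$C_0(x_1,\dots,x_k)=x_1\cdots x_k,\qquad C_i(\mathbf x)=C_{i-1}(\mathbf x,0)\,C_{i-1}(\mathbf x,1).$$

The text is $C_k()$, and it contains $2^k$ distinct windows of length $k$. A text with $z$ Lempel–Ziv phrases has at most $kz$ such windows (Raskhodnikova et al., 2013). Hence $z\ge n/k^2$, and repeating earlier passages gains very little. The learner below has polylogarithmic loss on this text.

### 3.2 The signed parrot

**Definition 3.1 (Signed parrot).** Fix an integer $r\ge1$, and put $B=\sqrt{2r\log_2(4r)}$ and $R=B\ln n$. The learner keeps a distribution $p_t$, initially uniform, on the $2n$ pairs $j=(d,\sigma)$ with lag $1\le d\le n$ and sign $\sigma=\pm1$. With $x_{t,j}=\sigma w_{t-d}$, it predicts

$$P_t(y)=\frac1{1+\exp(-Ry\langle p_t,x_t\rangle)}.$$

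After seeing $w_t$, it sets $g_t=1-P_t(w_t)$ and updates

$$q_{t,j}=\frac{p_{t,j}\,e^{g_tw_tx_{t,j}/R}}{\sum_i p_{t,i}\,e^{g_tw_tx_{t,i}/R}},\qquad p_{t+1,j}=\Big(1-\frac1n\Big)q_{t,j}+\frac1{2n^2}.$$

The *universal parrot* is the uniform Bayesian mixture of these learners over $r=1,2,4,\dots,2^{\lceil\log_2n\rceil}$.

The update is an exponentiated-gradient step on cross-entropy, followed by smoothing. The universal parrot has no parameter to tune and uses $O(n\log n)$ real operations per bit.

### 3.3 Low-dimensional windows make learning possible

**Definition 3.2 (Window complexity).** Let $\delta_r(w)$ be the least $\delta$ with the following property. For every $1\le m\le n$, the length-$m$ windows of $w$ lie in a union of linear subspaces of $\mathbb R^m$, each of dimension at most $r$, whose dimensions sum to at most $\delta m$.

For $r=1$ this counts distinct windows up to sign, so $\delta_1(w)\le z$. For larger $r$, one subspace can hold exponentially many different windows.

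**Theorem 3.3 (Main theorem).**

(a) On every text $w$, the signed parrot with parameter $r$ has loss
$$L(w)=O\big(r\,\delta_r(w)\,\log^2(2r)\,\log^4n\big).$$

(b) On every text $w$, the universal parrot has loss $\tilde O\big(\min_r r\,\delta_r(w)\big)$.

(c) For all integers $r,\delta\ge1$ and $n\ge r\delta$, every predictor, efficient or not, has loss at least $r\delta\ln2$ on some text with $\delta_r(w)\le\delta$.

The proof, in Appendix A, has three steps. Within one subspace, only a few windows fail to be small signed combinations of earlier ones. The text therefore splits into few intervals, each obeying one signed copying rule. The learner acquires each rule at cost $\tilde O(r)$, whatever the length of its interval. It never needs to find the subspaces or the intervals.

## 4 Hierarchical template-content corpora

### 4.1 Libraries of nested templates

Code the tokens of a vocabulary $\mathcal T$ by distinct words in $\{-1,1\}^b$.

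**Definition 4.1 (Library).** A library is a finite list of templates. Each has some slots, and each slot holds one token. There are two kinds of template.

- A *lookup* writes one token, an arbitrary function of its slots. The identity lookup is always available.
- A *composite* has a body, which is a nonempty sequence of calls to earlier templates. It writes their outputs in order. Each argument is one of its own slots, a fixed token, or the result of an earlier lookup in the same body.

An *instance* is the output of a template on some content. An *excerpt* is a contiguous part of an instance.

Applying the identity to a fixed token writes a template word, and applying it to a slot is pointing. A *pointing library* has no other lookups. All instances of a template have the same length, which corresponds to the token-wise alignment assumed by Yang et al.

We use four parameters:

- $s$ is the total number of calls in all bodies.
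- The *size* $S$ counts the symbols needed to write the library, excluding the tables of its lookups.
- The *dimension* is the least $r\ge b$ such that the coded instances of each template span a space of dimension at most $r$.
- Unfolding a template expresses each output token as a term in its slots and fixed tokens. The *lookup depth* is the deepest nesting of non-identity lookups in such a term.

A pointing library has lookup depth zero, however deeply its templates nest.

### 4.2 Hierarchical T-C structure leads to efficient prediction

**Theorem 4.2 (Raw T-C text).** Let $w$ be any concatenation of $M$ excerpts from a library with $s$ calls and dimension at most $r$. Then $\delta_r(w)\le M+rs$, and the universal parrot has loss

$$\tilde O(rM+r^2s).$$

One may take:

(a) $r=1+bk$ for a pointing library with at most $k$ slots per template;

(b) $r=b(S+1)^{2d^h}$ if lookups have at most $d\ge2$ slots and the lookup depth is at most $h$.

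In case (a), the loss is $\tilde O(bkM+b^2k^2s)$. The first term is unavoidable up to logarithms, since $M$ instances can carry $bkM$ arbitrary bits. The second is paid once. **The length of the reasoning enters only through logarithms.** The counting text has $M=1$, $s=3k$ and $r=k+1$, so its loss is polylogarithmic.

The contents and the order of the excerpts may be adversarial. Appendix D shows that edits and sampled templates are also covered.

### 4.3 Task composition

**Proposition 4.3.** Let $\mathcal T=\{-1,1\}^b$. Take a pointing library of $J$ templates with at most $k$ slots each, and put $r=1+bk$. Suppose a prefix of the text contains, for each template, $\lceil8r\ln(rJ/\varepsilon)\rceil$ instances with independent uniform contents. These may be mixed with arbitrary other text.

With probability at least $1-\varepsilon$, the following holds for every $M$ and every continuation made of $M$ excerpts. The signed parrot with parameter $r$ has loss $O(Mr\log(2r)\log^3n)$ on the continuation.

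A training set nearly linear in $J$ thus serves all $J^M$ sequences of sub-tasks, with all contents. On an unseen composition, the parrot pays only for the content, up to logarithmic factors.

## 5 Where does efficient learning stop?

Yang et al. arrange dependencies in levels and argue that they are sparse. In our model, the corresponding restriction is the bound on lookup depth and arity in Theorem 4.2(b). One might hope to drop it, because intermediate results appear in the text. The next theorem rules this out.

**Assumption 5.1 (Local pseudorandom generator).** For some constant $d$, there are maps $G_N:\{0,1\}^N\to\{0,1\}^{N^2}$ that are pseudorandom against polynomial-size circuits, with each output bit depending on at most $d$ input bits.

By composition, this follows from any constant-locality generator of stretch $N^{1+\tau}$ with $\tau>0$. Such generators are a standard assumption (Goldreich, 2000; Jain et al., 2021).

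**Theorem 5.2.** Under Assumption 5.1, fix any constant $c$ and any predictor running in time polynomial in $n$. There are libraries of arbitrarily large size $S$ with these properties:

- The vocabulary is binary, the only lookups are identity and NAND, and the lookup depth is $O(\log S)$.
- One instance has length $S^{O(1)}$, and the predictor makes more than $S^c$ expected errors on it.

The implied constants depend on $c$. In particular, no efficient predictor guarantees loss $\mathrm{poly}(S,\log n)$ on single instances of arbitrary libraries.

The proof is in Appendix C. The difficulty lies in the hidden choice of sub-template, which writing out the gate values does not reveal.

## 6 Conclusions and limitations

For aligned hierarchies with pointing, the T-C hypothesis has an algorithmic justification. A generic next-token learner pays for the content and the library, and almost nothing for length.

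The result has four main limitations.

- The guarantee is on cumulative loss and has large logarithmic factors. It does not promise that each answer is free of errors. In Theorem 4.2(b), it also allows each excerpt to pay anew for its lookup results.
- Slots hold single tokens. Content of fixed length can use several slots, while content of varying length costs additional excerpts at each occurrence.
- The learner uses multiplicative updates on lag weights. We prove nothing about a full Transformer trained by SGD, and we report no experiments.
- We do not know whether an efficient learner can reduce the library term from $r^2s$ to $rs$.

## Appendix A. The proof of the main theorem

Write $\delta=\delta_r(w)\ge1$ and $\lambda=2\log_2(4r)\ge4$, so that $B^2=\lambda r$. Call an interval $I$ of positions *explained* if some $c\in\mathbb R^n$ satisfies

$$\|c\|_1\le B,\qquad w_t=\sum_dc_d\,w_{t-d}\quad\text{for all }t\in I.$$

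Subintervals of an explained interval are explained. So is every single position $t\ge2$, using $c_1=\pm1$.

### A.1 Few vectors are new

**Lemma A.1.** Let $v_1,\dots,v_N$ be $\pm1$ vectors spanning a space of dimension $\rho\le r$. Suppose that no $v_j$ is a linear combination of its predecessors with coefficients of Euclidean norm at most $1$. Then $N\le\lambda\rho$.

*Proof.* Project onto $\rho$ coordinates such that the projection is injective on the span. This preserves all linear relations, so we may assume $v_j\in\{-1,1\}^\rho$.

Put $\Gamma_j=\sum_{i\le j}v_iv_i^\top$. Let $D_j$ be the product of its nonzero eigenvalues, with $D_0=1$. By Cauchy–Binet, $D_j$ is the sum of the squared volumes spanned by the subfamilies of $v_1,\dots,v_j$ of size $\operatorname{rank}\Gamma_j$. There are two kinds of step.

If $v_j$ raises the rank, every subfamily of nonzero volume contains it. Then $D_j/D_{j-1}$ is the squared distance from $v_j$ to the previous span. There are $\rho$ such steps. The product of their ratios is the squared determinant of an invertible integer matrix, so it is at least $1$.

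Otherwise, the matrix determinant lemma on the previous span gives

$$D_j/D_{j-1}=1+v_j^\top\Gamma_{j-1}^{+}v_j,$$

where $\Gamma^+$ is the pseudoinverse. The last term is the least squared norm of coefficients expressing $v_j$ through its predecessors. The ratio therefore exceeds $2$.

Since $\operatorname{tr}\Gamma_N=N\rho$, the AM–GM inequality yields

$$2^{N-\rho}\le D_N\le N^\rho.$$

With $u=N/\rho$, this says $u\le\log_2(2\rho)+\log_2u$. Using $\log_2u\le u/2+1$, we obtain $u\le2\log_2(4\rho)\le\lambda$. ∎

### A.2 Few intervals explain the text

**Lemma A.2.** The positions $2,\dots,n$ split into at most $1+4\lambda\delta(1+\log_2n)$ explained intervals.

*Proof.* We first show that at most $\lambda\delta m$ intervals of length $m$ are unexplained.

Take a cover as in Definition 3.2, and assign each window occurrence to one subspace containing it. Scan the windows assigned to a subspace of dimension $\rho$ from left to right. Keep a window unless it is a combination of those already kept with coefficients of Euclidean norm at most $1$.

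By Lemma A.1, at most $\lambda\rho$ windows are kept. Every other window is a combination of at most $\lambda r$ earlier windows. By Cauchy–Schwarz, its coefficients have $\ell_1$ norm at most $\sqrt{\lambda r}=B$, so its interval is explained. Summing over the subspaces proves the claim.

Now split $2,\dots,n$ greedily, always taking the longest explained interval. Fix a power of two $m$, and consider the non-final pieces with length in $[m,2m)$. Their starting points are at least $m$ apart.

If such a piece starts at $a$, extending it by one position makes it unexplained. The extension lies inside each of the $m$ intervals

$$[a-i,\ a-i+3m-1],\qquad 0\le i<m.$$

These intervals lie in $[1,n]$, except for at most one piece at the left end and two at the right end. They are unexplained, and they are distinct for distinct pieces.

By the claim at length $3m$, there are at most $3\lambda\delta+3\le4\lambda\delta$ pieces in this length range. Sum over $m$ and add the final piece. ∎

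### A.3 An explained interval is cheap

**Lemma A.3.** Whatever precedes it, an explained interval $I$ contributes at most $2+2R^2(2+\ln(2n^2))$ to the loss of the signed parrot.

*Proof.* Let $c$ explain $I$. Define a distribution $a$ by placing mass $|c_d|/B$ on $(d,\operatorname{sign}c_d)$, and splitting the remaining mass equally between $(1,+1)$ and $(1,-1)$. Put $z_t=w_tx_t\in[-1,1]^{2n}$. Then $\langle a,z_t\rangle=1/B$ for $t\in I$.

The function $\ell_t(p)=\ln(1+e^{-R\langle p,z_t\rangle})$ is convex, with gradient $-Rg_tz_t$ at $p_t$. Also $\ell_t(a)\le e^{-R/B}=1/n$. Hence

$$\ell_t(p_t)\le\frac1n+Rg_t\langle a-p_t,z_t\rangle.$$

Hoeffding's lemma, applied to the normalizer of $q_t$, gives

$$\sum_ja_j\ln\frac{q_{t,j}}{p_{t,j}}\ge\frac{g_t}R\langle a-p_t,z_t\rangle-\frac{g_t^2}{2R^2}.$$

Moreover, $g_t^2\le g_t=1-P_t(w_t)\le\ell_t(p_t)$. Combining these three inequalities,

$$\ell_t(p_t)\le\frac2n+2R^2\sum_ja_j\ln\frac{q_{t,j}}{p_{t,j}}.$$

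The smoothing step ensures $q_{t,j}\le e^{2/n}p_{t+1,j}$ and $1/(2n^2)\le p_{t,j}\le1$. Summing over $t\in I$, the logarithms telescope and the bound follows. ∎

### A.4 Completing the proof of Theorem 3.3

(a) Position $1$ costs $\ln2$. The rest consists of $O(\lambda\delta\log n)$ explained intervals, each costing $O(\lambda r\log^3n)$.

(b) A uniform Bayesian mixture of $K$ predictors loses at most $\ln K$ more than the best of them. For $r\le n$, rounding $r$ up to a power of two at most doubles it and does not increase $\delta_r$. For $r>n$, use the largest component, whose parameter is at most $2n$ and whose window complexity is $1$.

(c) Consider $r\delta$ arbitrary bits followed by ones. For $m\le r$, cover the windows by $\mathbb R^m$. For $m>r$, there are at most $r\delta+1\le\delta m$ distinct windows, and we give each its own line. All $2^{r\delta}$ of these texts therefore have $\delta_r\le\delta$. Any predictor gives one of them probability at most $2^{-r\delta}$. ∎

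## Appendix B. Hierarchical prediction

### B.1 The proof of Theorem 4.2

For $m\le r$, use the single subspace $\mathbb R^m$. Now let $m>r\ge b$. At most $Mm$ windows cross a boundary between excerpts, and we give each its own line.

Every other window lies inside an instance. Descend through the calls to the lowest instance containing it, say an instance of $A$. Since $m>b$, the template $A$ is composite, and the window crosses a boundary between two consecutive calls in its body.

The library has at most $s$ such boundaries, each at a fixed position in its template. So the pair consisting of $A$ and the offset of the window in $A$ takes at most $sm$ values. For a fixed pair, the windows lie in a coordinate projection of the span of the instances of $A$, which has dimension at most $r$.

The total dimension is at most $(M+rs)m$. Theorem 3.3(b) now gives the loss bound.

To bound the dimension, form the matrix whose rows are the coded instances of a template. Its rank is at most the number of its distinct columns, counted up to sign.

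(a) Each column is constant or equals one of at most $bk$ content bits.

(b) Each token is a term of depth at most $h$. Such a term is specified by labelling the at most $2d^h$ nodes of a complete $d$-ary tree with library symbols or a blank. There are at most $(S+1)^{2d^h}$ terms, and each contributes $b$ columns. ∎

### B.2 The proof of Proposition 4.3

We use the matrix Chernoff bound (Tropp, 2012). Let $X_i$ be independent positive semidefinite $\rho\times\rho$ matrices of norm at most $r$, with $\sum_i\mathbb EX_i=mI$. Then

$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le m/2\Big]\le\rho\,e^{-m/(8r)}.$$

Fix a template and let $m=\lceil8r\ln(rJ/\varepsilon)\rceil$. An instance is a linear function of $\xi=(1,\text{content bits})\in\{-1,1\}^\rho$, where $\rho\le r$. The training vectors satisfy $\mathbb E\,\xi_i\xi_i^\top=I$. So, except with probability $\varepsilon/J$,

$$\sum_{i=1}^m\xi_i\xi_i^\top\succeq\tfrac m2I.$$

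On this event, every $\xi$ equals $\sum_ic_i\xi_i$ for some $c$ with $\|c\|_2^2\le2r/m$. Hence $\|c\|_1\le\sqrt{2r}\le B$. Every later excerpt of this template is then explained by the corresponding parts of the training instances. Take a union bound over the templates and apply Lemma A.3 to each excerpt. ∎

## Appendix C. The proof of Theorem 5.2

Storing seed bits in the state of a small machine follows Daniely and Vardi (2021). Here the library must also generate the queries. Let $N$ be a power of two, and fix an integer $C\ge3c+1$. Implied constants may depend on $C$ and $d$.

**A pseudorandom table.** Split the output of $G_N$ into $N$ blocks $G^{(1)},\dots,G^{(N)}$ of $N$ bits. For a seed $x$ and $j\in[N]^C$, let $f_x(j)$ be the first bit of

$$G^{(j_C)}(\cdots G^{(j_1)}(x)\cdots).$$

This is the tree construction of Goldreich et al. (1986). The tree has polynomially many nodes. Replacing their outputs by uniform strings one at a time, from the root down, shows that the entire table of $f_x$ is pseudorandom.

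For each output bit of $G_N$, fix a list of $d$ input positions and a predicate computing it. Unfolding these lists, with $D=d^C$, gives

$$f_x(j)=Q_j\big(x_{i_1(j)},\dots,x_{i_D(j)}\big).$$

An *address* is a tuple $(j_1,\dots,j_C,i_1,\dots,i_D,Q)$, where the first $C+D$ fields lie in $[N]$ and $Q$ is a $D$-bit predicate. Call it *valid* if its last $D+1$ fields are $i_1(j),\dots,i_D(j),Q_j$. Each $j$ has exactly one valid address.

Validity can be checked with a constant number of accesses to the $N^2$-row table describing $G_N$. It is therefore computed by a NAND circuit $K$ of size $O(N^2\log N)$ and depth $O(\log N)$. This circuit does not depend on $x$.

**The library.** Two templates $E_0$ and $E_1$ take the bits of an address and write all gate values of $K$. Then $E_0$ writes $0$, while $E_1$ repeats the output of $K$.

For $0\le\ell\le C+D$ and $y\in\{0,1\}^{\max(0,\ell-C)}$, the template $A_{\ell,y}$ has slots for the bits of the first $\ell$ fields. Its body runs through all values of the next field, appending each to the arguments:

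- If $\ell<C$, it calls $A_{\ell+1,\emptyset}$ for each value in $[N]$.
- If $C\le\ell<C+D$, it calls $A_{\ell+1,\,yx_i}$ for each $i\in[N]$.
- If $\ell=C+D$, it calls $E_{Q(y)}$ for each predicate $Q$.

For large $N$, the size satisfies $N\le S\le N^3$, and the lookup depth is $O(\log N)$. The instance $A_{0,\emptyset}()$ has length $N^{O(1)}$.

For each address, this instance lists gate values independent of $x$, followed by one bit. That bit is $0$ for an invalid address and $f_x(j)$ for the valid address of $j$. The text is thus a fixed string with the table of $f_x$ inserted at fixed positions.

**Unpredictability.** Given any table, build this text, choose a random table position, and accept if the predictor errs there. This is a polynomial-size test. It accepts a uniform table with probability exactly $1/2$, so it accepts the table of $f_x$ with probability $1/2-o(1)$.

Hence some seed forces at least $N^C/3$ expected errors. For large $N$, this exceeds $S^c$. ∎

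## Appendix D. Discussion of the framework

**Remark D.1 (Imperfect alignment).** Inserting, deleting or replacing a token adds at most two excerpts, because a single token is an instance of the identity. So $e$ arbitrary edits add $\tilde O(re)$ to the bound of Theorem 4.2.

**Remark D.2 (Sampling).** Suppose each composite template draws its body from a finite list with fixed probabilities. Form a deterministic library with one template per body, in which each call uses a fixed most likely body of its callee. Let $r$ and $s$ refer to this library.

Any other choice of body replaces one interval of an instance by another instance, which adds at most two excerpts. Such a choice has probability at most $1/2$. So if $M_0$ top-level calls make choices of joint probability $2^{-H}$, the corpus has at most $M_0+2H$ excerpts. The loss is then $\tilde O(r(M_0+H)+r^2s)$.
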